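# The value of coordination for disturbed linear discrete-time systems with local and global resource constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-triggered distributed MPC lets subsystems renegotiate a global constraint only occasionally. We ask how much robustness is lost if they never renegotiate. We consider $M$ stabilisable linear subsystems of order at most $n$, with centred ellipsoids as local constraints and disturbance sets. The global constraints bound sums of absolute values of local outputs. For one such constraint, the worst-case factor by which coordination enlarges the tolerable disturbance is $\Theta(\min\{n,M\})$. For any number of them the factor is $O(n\sqrt d)$, where $d$ bounds the rank of each subsystem's coupling matrix. The constants are absolute, and coordinated policies may be nonlinear and time-varying. The main step shows that a bounded disturbance can force the mean output magnitude of a linear system up to a fixed fraction of its optimal $H_\infty$ level, under every causal policy that keeps the output bounded.

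## 1. Introduction

We study $M$ disturbed discrete-time linear systems

$$x^i(t+1)=A^ix^i(t)+B^iu^i(t)+E^iw^i(t),\qquad \|w^i(t)\|\le\rho, \tag{1}$$

$$\|C^ix^i(t)+D^iu^i(t)\|\le 1,\qquad i=1,\dots,M, \tag{2}$$

which share $p$ resources:

$$\sum_{i=1}^M|y^i(t)|\le \mathbf 1_p\quad\text{for all }t,\qquad y^i=\Psi^i_xx^i+\Psi^i_uu^i. \tag{3}$$

Each state has dimension at most $n$, and each $[\Psi_x^i\ \Psi_u^i]$ has rank at most $d$, with $1\le d\le p$. Absolute values are entrywise. Writing out all signs turns (3) into a polyhedral global constraint of the usual form. Its special feature is that one subsystem's consumption cannot cancel another's.

Robust distributed model predictive control (DMPC) enforces coupled constraints through online communication. The subsystems may update in sequence (Richards & How, 2007) or in parallel (Trodden, 2014). In the undisturbed case, Wang and Ong (2017) negotiate a dual variable by ADMM. Li, Ma and Xu (2020) add tubes and a self-triggering rule that skips negotiations. In their scheme, a subsystem that reaches its terminal set stops negotiating and applies a local gain. Their admissible disturbance bound assigns each subsystem the fixed fraction $1/M$ of the global constraint.

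This raises a question. **How much larger a persistent disturbance could be tolerated by negotiating forever than by using the best fixed shares?** Every triggering rule is a special case of unrestricted coordination, so the answer limits what any such rule can gain. Scaling gives the bound $M$. One might expect it to be attained, since subsystems whose demands come in bursts can take turns.

The closest quantitative results known to us concern other comparisons. Madjidian, Mirkin and Rantzer (2016) evaluate coordination of homogeneous agents for an $H_2$ cost. Boyd and Doyle (1987) bound the peak gain of one given linear system by $2n+1$ times its $H_\infty$ norm. We use their argument, but it does not apply to a coordinated loop. Such a loop involves the whole network, and peak-optimal feedback can have arbitrarily high order (Diaz-Bobillo & Dahleh, 1992) or be nonlinear (Stoorvogel, 1995). We know of no published bound for the question above that is independent of both $M$ and the system matrices.

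Under assumptions (A1) and (A2) of Section 2, the contributions are the following.

1) If a coordinated policy tolerates $\rho$, then local linear controllers with fixed shares tolerate $\rho/(\kappa_Mn\sqrt d)$, where
$$\kappa_M=\min\{10^{17},\,12\sqrt{\ln 2M}\}.$$
The second entry is the usable one. The first, which we have not optimised, shows that the loss does not grow with $M$.

2) With $p=d=1$, coordination can beat all local policies by a factor arbitrarily close to $(2n-1)M/(2n+M-2)$. Hence $\min\{n,M\}$ is the exact order for each fixed $d$.

3) The optimal $H_\infty$ level gives a dimension-free lower bound on the *first* moment of the output under amplitude-bounded disturbances. A bound on the mean square would not suffice, because it would allow a subsystem to do its work in rare large bursts.

Section 2 collects facts about linear tubes. Section 3 proves the first-moment bound and designs the shares. Section 4 gives the upper bounds, Section 5 the matching example, and Section 6 the conclusions.

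**Notation.** $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_F$ the Frobenius norm, and $\|x\|_Z^2=x^TZx$. For a sequence $a$, put $\|a\|_2^2=\sum_k\|a_k\|^2$ and $\hat a(\zeta)=\sum_ka_k\zeta^k$ for $|\zeta|=1$. The symbols $\epsilon_1,\epsilon_2,\dots$ denote independent uniform random signs. Signals vanish at negative times.

The proofs of four lemmas are deferred to the appendices.

## 2. Preliminaries and properties of linear tubes

A *coordinated policy* chooses each $u^i(t)$ as an arbitrary function of $t$ and of the disturbances of all subsystems before time $t$. A *local policy* uses only $t$ and the past of $w^i$. Thus local policies include time-sharing by a common clock.

A policy *tolerates* $\rho$ if, from the zero state, it satisfies (2) and (3) for all disturbances in (1). Let $\rho_{\rm co}$ and $\rho_{\rm loc}$ be the suprema of the tolerated levels in the two classes. Other initial states give no advantage: if $u(w)$ works from $x_0$, then $\frac12(u(w)-u(-w))$ works from zero.

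We assume throughout:

**(A1)** Each $(A^i,B^i)$ is stabilisable.

**(A2)** Each $[C^i\ D^i]$ has full column rank, so (2) defines a bounded set.

Until Section 3.2 we consider one system satisfying (A1) and (A2):

$$x(t+1)=Ax(t)+Bu(t)+Ew(t),\qquad z=Cx+Du,\qquad x(0)=0. \tag{4}$$

**Definition 2.1.** A *profile* is a finitely supported sequence $(\mu_k,\xi_k)_{k\ge0}$ with
$$\mu_k=A^T\mu_{k+1}+C^T\xi_k,\qquad 0=B^T\mu_{k+1}+D^T\xi_k.$$
Put $g_k=E^T\mu_k$. Let $\gamma_*$ be the supremum of $\|g\|_2/\|\xi\|_2$ over nonzero profiles.

Along every trajectory,
$$\mu_k^Tx(s+k)=\mu_{k+1}^T\big(x(s+k+1)-Ew(s+k)\big)+\xi_k^Tz(s+k).$$
Summing over $k$ gives, for every integer $s$,

$$\sum_{k\ge0}\big[\xi_k^Tz(s+k)-g_k^Tw(s+k-1)\big]=\mu_0^T\big(Ax(s-1)+Bu(s-1)\big). \tag{5}$$

The number $\gamma_*$ is the dual form of the optimal $H_\infty$ level. The direction we need is a version of standard state-feedback synthesis (see Gahinet & Apkarian, 1994). It is proved in Appendix A.

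**Lemma 2.2.** For every $\gamma>\gamma_*$ there is a gain $K$ such that $A+BK$ is Schur stable and the $\ell_2$ gain from $w$ to $z$ under $u=Kx$ is at most $\gamma$.

For a stable loop $x^+=Fx+Ew$, $z=Hx$, put $h_t=HF^tE$. Under $\|w\|\le1$, the limiting output tube has support function
$$\sigma(e)=\sum_{t\ge0}\|h_t^Te\|.$$
The Hankel matrix $\Gamma=(h_{j+k})_{j,k\ge0}$ maps past inputs to future outputs. Its norm is therefore at most the $\ell_2$ gain, even if a feedthrough term is present.

**Lemma 2.3** (after Boyd & Doyle, 1987). Suppose that $F$ has order at most $n$ and $\|\Gamma\|\le\gamma$. If $c_r\ge0$ and $\sum_rc_re_re_r^T\preceq I$, then
$$\sum_rc_r\sigma(e_r)^2\le4n^2\gamma^2.$$
In particular, $\sigma(e)\le2n\gamma$ for every unit vector $e$.

*Proof.* The matrix $\Gamma_r=(e_r^Th_{j+k})$ has rank at most $n$. The norms of its blocks $(j,j)$ sum to at most its nuclear norm, and so do those of its blocks $(j,j+1)$. Hence $\sigma(e_r)\le2\sqrt n\|\Gamma_r\|_F$. Finally, $\sum_rc_r\|\Gamma_r\|_F^2\le\|\Gamma\|_F^2\le n\gamma^2$, because $\Gamma$ also has rank at most $n$. ∎

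A finite vector sum $G=\sum_s\epsilon_sb_s$ satisfies $\mathbb E\|G\|^4\le3\|b\|_2^4$. Hölder's inequality then gives

$$\mathbb E\|G\|\ge\|b\|_2/\sqrt3. \tag{6}$$

## 3. Fixed-share scheme for the coupled constraints system

The plan is to show that a subsystem which needs a large fixed share can be forced to consume a large amount on average. Averages add up under every coordinated policy.

### 3.1 Effort that a bounded disturbance can force

Identity (5) says that a filtered output equals a filtered disturbance plus a term already known at time $s-1$. We first modify the filters so that they act on a single time scale $L$.

**Lemma 3.1.** Let $0<\gamma<\gamma_*$. There are an integer $L\ge1$ and exponentially decaying real vector sequences $(a_k)_{k\in\mathbb Z}$ and $(b_k)_{k\in\mathbb Z}$ with these properties.

(i) Along trajectories with bounded $z$ and $w$,
$$f_s:=\sum_{t\in\mathbb Z}\big[\gamma^{-1}a_{t-s}^Tz(t)-b_{t-s}^Tw(t-1)\big]$$
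is a fixed linear function of the states and inputs before time $s$.

(ii) $\sum_{k\ge0}\|b_k\|^2\ge1/200$ and $\sup_\zeta\|\hat b(\zeta)\|^2\le400L$.

(iii) There is a linear map $T$ from a Euclidean space to $\ell_2(\mathbb Z)$, with $\|T\|_F\le1$, such that for all vectors $z_0,\dots,z_{L-1}$,
$$\Big(\sum_{t=0}^{L-1}a_{t-s}^Tz_t\Big)_{s\in\mathbb Z}=Tv\quad\text{for some }v\text{ with }\|v\|\le3\sum_t\|z_t\|.$$

The next lemma limits how well a signal built from such blocks can correlate with fresh random signs. It holds even when the block coefficients are chosen with hindsight.

**Lemma 3.2.** Let $T_1,\dots,T_J$ be fixed real matrices with $N$ rows and $\|T_j\|_F\le1$. Let each $f_s$ depend only on $\epsilon_1,\dots,\epsilon_{s-1}$, and let the vectors $v_j$ depend arbitrarily on $\epsilon=(\epsilon_1,\dots,\epsilon_N)$. Put $\pi=\sum_jT_jv_j-f$. For $\theta>0$ and $0<\tau\le1/2$,

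$$\mathbb E\,\epsilon^T\pi\le\frac\theta2\mathbb E\|\pi\|^2+\frac1{\tau^2}\mathbb E\sum_j\|v_j\|+\frac{3\tau J}{\theta}. \tag{7}$$

These lemmas are proved in Appendices B and C.

**Theorem 3.3 (Persistent effort).** Let $0<\gamma<\gamma_*$. There is a random disturbance with $\|w(t)\|\le1$, independent of the choice of policy, such that every causal policy keeping $z$ uniformly bounded satisfies
$$\sum_{t=1}^N\mathbb E\|z(t)\|\ge10^{-16}\gamma N-O(\sqrt N).$$
The error term depends on the policy only through the bound on $z$.

*Proof.* Take $a,b,L$ from Lemma 3.1. It suffices to treat $N=JL$. Define
$$G(t)=\sum_{s=1}^tb_{t-s}\epsilon_s,\qquad w(t-1)=G(t)/\|G(t)\|,$$
with $0/0=0$. Then $x(t)$ and $u(t)$ depend only on $\epsilon_1,\dots,\epsilon_t$. By (i), $f_s$ depends only on $\epsilon_1,\dots,\epsilon_{s-1}$.

For $1\le s\le N$ put

$$\pi_s:=\gamma^{-1}\sum_{t=1}^Na_{t-s}^Tz(t)-f_s=\sum_{t=1}^Nb_{t-s}^Tw(t-1)+\eta_s. \tag{8}$$

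Here $\eta_s$ collects the terms with $t\notin[1,N]$. Exponential decay and boundedness give $\sum_s|\eta_s|=O(1)$.

Consider the second expression in (8). Since $\epsilon_s$ is independent of $w(t-1)$ for $s>t$, (6) and (ii) give
$$\mathbb E\,\epsilon^T\pi=\sum_{t=1}^N\mathbb E\|G(t)\|+O(1)\ge\frac N{25}-O(1).$$
Parseval's identity and (ii) give $\|\pi\|^2\le400LN+O(\sqrt N)$.

Now cut the sum in the first expression into $J$ blocks of length $L$. By (iii), after shifting $T$ and keeping rows $1,\dots,N$, the vector $\pi$ has the form required in Lemma 3.2, with
$$\sum_j\|v_j\|\le3\gamma^{-1}\sum_{t=1}^N\|z(t)\|.$$
Choose $\theta=1/(20000L)$ and $\tau=1/(6\cdot10^6)$. The first and last terms on the right of (7) are then each at most $N/100+O(\sqrt N)$. Therefore
$$\frac{3}{\tau^2\gamma}\sum_{t=1}^N\mathbb E\|z(t)\|\ge\frac N{50}-O(\sqrt N).$$
Since $150/\tau^2<10^{16}$, the theorem follows. ∎

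The bound is sharp up to its constant. For any $\gamma>\gamma_*$, the gain in Lemma 2.2 keeps the mean of $\|z\|$ at most $\gamma$.

### 3.2 Dual form of the global constraints

Suppose that a coordinated policy tolerates $\rho>0$. Replacing $E^i$ by $\rho E^i$, we take $\rho=1$. Fix prices $\lambda\in\mathbb R^p$ with $\lambda\ge0$ and $\lambda^T\mathbf 1_p=1$.

We use the $L_1$ case of a theorem of Lewis (1978). If linear functionals $\psi_r$ span a space of dimension $d'$, they can be written as $\psi_r=c_re_r^T\Lambda$. Here $\Lambda$ is a linear map into $\mathbb R^{d'}$, the $e_r$ are unit vectors, $c_r\ge0$, and $\sum_rc_re_re_r^T=I$.

Applied to the functionals $\lambda_ry_r^i$, this gives an output $\tilde y^i$, linear in $(x^i,u^i)$, with

$$\lambda_ry_r^i=c_r^i(e_r^i)^T\tilde y^i,\qquad\sum_rc_r^ie_r^i(e_r^i)^T=I,\qquad\sum_rc_r^i\le d. \tag{9}$$

Then $\tilde y^i=\sum_r\lambda_ry_r^ie_r^i$, so (3) implies

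$$\sum_i\|\tilde y^i(t)\|\le1. \tag{10}$$

For a proposed share $\beta>0$, let $\gamma_*^i(\beta)$ be the value of $\gamma_*$ for subsystem $i$ with output
$$z^i=\big(C^ix^i+D^iu^i,\ \tilde y^i/\beta\big).$$
Put $\bar\gamma=\min\{3\cdot10^{16},\ \sqrt3(1+2\sqrt{\ln2M})\}$. Note that $\bar\gamma<\kappa_M/2$.

**Lemma 3.4.** There are $\beta_i>0$ with $\sum_i\beta_i<1$ and $\gamma_*^i(\beta_i)\le\bar\gamma$ for all $i$.

*Proof.* Let $\beta_i^*=\inf\{\beta>0:\gamma_*^i(\beta)\le\bar\gamma\}\in[0,\infty]$. It suffices to show $\sum_i\beta_i^*<1$.

Give zero disturbance to the subsystems with $\beta_i^*=0$ and omit them from the sums below. For the others choose any $0<\beta_i'<\beta_i^*$. Then $\gamma_*^i(\beta_i')>\bar\gamma$, and the coordinated policy ensures

$$\|z^i\|\le1+\|\tilde y^i\|/\beta_i'\le1+1/\beta_i'. \tag{11}$$

We disturb these subsystems independently. Once the other disturbances are fixed, the coordinated policy is a causal policy for subsystem $i$ obeying (11).

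*Case $\bar\gamma=3\cdot10^{16}$.* Use the disturbances of Theorem 3.3 with $\gamma=\bar\gamma$. Its error term is uniform in the other disturbances. By (11),
$$\liminf_{N\to\infty}\frac1N\sum_{t=1}^N\mathbb E\|\tilde y^i(t)\|\ge2\beta_i'.$$
Now (10) gives $\sum_i\beta_i'\le1/2$.

*Case $\bar\gamma=\sqrt3(1+2\sqrt{\ln2M})$.* Choose profiles with $\|\xi^i\|_2=1$ and $\|g^i\|_2>\bar\gamma$. Put
$$\Xi^i(t)=\sum_{s=1}^t\xi^i_{t-s}\epsilon_s^i,\qquad G^i(t)=\sum_{s=1}^tg^i_{t-s}\epsilon_s^i,\qquad w^i(t-1)=\frac{G^i(t)}{\|G^i(t)\|}.$$
Multiply (5) by $\epsilon_s^i$, take expectations and sum over $1\le s\le N$. The right side of (5) contributes zero, so
$$\sum_{t=1}^N\mathbb E\,\Xi^i(t)^Tz^i(t)=\sum_{t=1}^N\mathbb E\|G^i(t)\|+O(1).$$
Using (6), (10), (11) and $\mathbb E\|\Xi^i\|\le1$, we obtain
$$2\sqrt{\ln2M}\sum_i\beta_i'\le\sup_t\mathbb E\max_i\|\Xi^i(t)\|.$$
Let $\Sigma$ be the covariance of $\Xi^i(t)$, whose trace is at most one. With an independent standard Gaussian vector $\chi$,
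$$\mathbb Ee^{\|\Xi^i\|^2/4}=\mathbb Ee^{\chi^T\Xi^i/\sqrt2}\le\mathbb Ee^{\chi^T\Sigma\chi/4}=\det(I-\Sigma/2)^{-1/2}\le\sqrt2.$$
By Jensen's inequality, the expected maximum is at most $2\sqrt{\ln(\sqrt2M)}$.

In both cases $\sum_i\beta_i'$ is bounded by a fixed number below one. Letting $\beta_i'\uparrow\beta_i^*$ finishes the proof. ∎

### 3.3 Fixed-share algorithm

**Algorithm 1 (offline design for prices $\lambda$).**

1. Form the outputs $\tilde y^i$ in (9).
2. Choose shares $\beta_i$ as in Lemma 3.4.
3. Obtain $K^i$ from Lemma 2.2, applied to $z^i$ with $\gamma=\kappa_M/2$.

For $p=1$ this single design suffices. For $p>1$ we combine finitely many tuples of stabilising gains $(K^{i,l})_i$ with convex weights $\vartheta_l$. Write $F^{i,l}=A^i+B^iK^{i,l}$.

**Algorithm 2 (online law of subsystem $i$).**

1. Initialise $x^{i,l}(0)=x^i(0)$ for all $l$.
2. Apply $u^i(t)=\sum_l\vartheta_lK^{i,l}x^{i,l}(t)$.
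3. Measure $x^i(t+1)$ and set $\tilde w=x^i(t+1)-\sum_l\vartheta_lF^{i,l}x^{i,l}(t)$.
4. Set $x^{i,l}(t+1)=F^{i,l}x^{i,l}(t)+\tilde w$ and return to step 2.

By induction, $x^i=\sum_l\vartheta_lx^{i,l}$ and $\tilde w=E^iw^i(t)$. Thus the state and input are convex combinations of those of the individual loops, all driven by the same disturbance.

## 4. Main properties of the fixed-share scheme

**Theorem 4.1 (Constraint satisfaction and stability).** Assume (A1) and (A2), and suppose that a coordinated policy tolerates $\rho>0$ in (1)–(3). Then Algorithm 2, with at most $p+1$ suitably chosen tuples of gains, tolerates
$$\frac{\rho}{\kappa_Mn\sqrt d}.$$
It does so with constant shares: $|y^i(t)|\le\bar y^i$ and $\sum_i\bar y^i\le\mathbf 1_p$. The closed loop is input-to-state stable. For $p=1$, static laws $u^i=K^ix^i$ suffice.

*Proof.* Normalise $\rho=1$ and put $\rho'=1/(\kappa_Mn\sqrt d)$. Consider all tuples of stabilising local gains that satisfy (2) at level $\rho'$. For such a tuple, let $\bar y^i_r$ be the supremum of $|y_r^i(t)|$ over times and disturbances of that level. Let $\mathcal Y\subset\mathbb R^p$ be the set of the resulting vectors $\sum_i\bar y^i$.

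Fix prices $\lambda$ and take the gains from Algorithm 1. By Lemma 2.3, $\|z^i(t)\|\le\rho'n\kappa_M\le1$, so (2) holds. Let $\sigma^i$ be the support function of the tube of $z^i$. By (9), Cauchy–Schwarz and Lemma 2.3,
$$\lambda^T\bar y^i=\rho'\beta_i\sum_rc_r^i\,\sigma^i\big((0,e_r^i)\big)\le\rho'\beta_i\sqrt d\,n\kappa_M=\beta_i.$$
Hence for every price vector, some $\bar y\in\mathcal Y$ has $\lambda^T\bar y<1$. For $p=1$ this already gives (3).

For general $p$, suppose that $\operatorname{conv}\mathcal Y$ were disjoint from $\{y:y\le\mathbf 1_p\}$. A separating hyperplane would give prices with $\lambda^T\bar y\ge1$ on $\mathcal Y$, a contradiction. By Carathéodory's theorem, some convex combination of at most $p+1$ points of $\mathcal Y$ is therefore at most $\mathbf 1_p$.

Use the corresponding gains and weights in Algorithm 2. Convexity gives (2), and it gives (3) with the averaged vectors $\bar y^i$ as shares. Stability follows because every $F^{i,l}$ is Schur stable. ∎

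**Corollary 4.2.** Under (A1) and (A2),
$$\rho_{\rm loc}\le\rho_{\rm co}\le\min\{M,\ \kappa_Mn\sqrt d\}\,\rho_{\rm loc}.$$

*Proof.* Only the factor $M$ remains. Subsystem $i$ simulates the coordinated policy with its own disturbance multiplied by $M$ and all other disturbances zero. It applies $1/M$ of the simulated input. Then (2) holds and $|y^i|\le\mathbf 1_p/M$. ∎

**Corollary 4.3 (Symmetric polytopes).** Replace the disturbance sets and the local sets in (2) by arbitrary origin-symmetric convex bodies. If (A1) holds and each input has dimension at most $m$, then
$$\rho_{\rm co}\le\kappa_Mn^{3/2}\sqrt{d(n+m)}\,\rho_{\rm loc}.$$

*Proof.* By John's theorem, each disturbance set contains an ellipsoid whose $\sqrt n$-fold dilation contains the set. Each local set lies in an ellipsoid whose contraction by $\sqrt{n+m}$ lies in the set. The coordinated policy remains valid for these ellipsoids. Apply Theorem 4.1. Its controllers are linear, so reducing the disturbance by a further factor $\sqrt{n(n+m)}$ restores the original sets. ∎

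Since $d\le n+m$, these bounds are uniform in both $M$ and $p$.

**Remark 4.4.** The absolute values in (3) cannot be dropped. Take two scalar subsystems $x^1(t+1)=w^1(t)$ and $x^2(t+1)=0$, with unit balls as local constraints. Impose $|x^1+u^2|\le\delta<1$. The coordinated law $u^1=0$, $u^2=-x^1$ tolerates $1$, whereas local policies tolerate at most $\delta$.

## 5. Worst-case example

We now show that the factor $n$ is necessary, even against nonlinear local policies with a common clock. Each subsystem consists of a filter that generates requests and a buffer that stores them. The filters are all-pass chains, the classical examples with a large ratio of peak gain to $H_\infty$ norm. Appendix D proves the properties needed.

**Lemma 5.1.** Let $k\ge0$ and $\ell\ge1$ be integers, and let $\delta>0$. There are a stable scalar filter $w\mapsto r$ of order $k$, with feedthrough, and a constant $R$ such that, from the zero state:

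(i) every input with $|w|\le1$ gives $|r(t)|\le2k+1$;

(ii) every such input gives $\sum_{t\in I}|r(t)|\le|I|+R$ on every time interval $I$;

(iii) some such input gives $r(t)\ge2k+1-\delta$ at $\ell$ consecutive instants.

**Theorem 5.2.** For all $n,M\ge1$ and $\varepsilon>0$, there is a network (1)–(3) satisfying (A1) and (A2), with $p=1$ and scalar inputs and disturbances, for which
$$\frac{\rho_{\rm co}}{\rho_{\rm loc}}\ge\frac{(2n-1)M}{2n+M-2}-\varepsilon.$$

*Proof.* Put $P=2n-1$ and $\Omega=P+M-1$, and fix $0<\delta<1$. Subsystem $i$ has a filter of order $n-1$, with state $s^i$ and output $r^i$, and a buffer
$$q^i(t+1)=q^i(t)-u^i(t)+r^i(t).$$
It is stabilisable. The global constraint is $\sum_i|u^i|\le\Omega$.

*Coordinated policy.* Serve the buffers in order of their indices:
$$c_i(t)=\Omega-\sum_{j<i}|u^j(t)|,\qquad u^i=\operatorname{sign}(q^i)\min\{|q^i|,c_i\}.$$
This satisfies the global constraint, and

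$$|q^i(t+1)|\le|q^i(t)|-|u^i(t)|+|r^i(t)|. \tag{12}$$

We choose the filters successively, using a backlog estimate in the style of Cruz (1991). Suppose that for all disturbances of level one and all intervals $I$,

$$\sum_{t\in I}\sum_{j<i}|u^j(t)|\le(i-1)|I|+S_i. \tag{13}$$

This holds for $i=1$ with $S_1=0$. Put $Q_i=P+S_i$. Choose filter $i$ from Lemma 5.1 with $\ell_i\ge4Q_i/\delta$, and call its constant $R_i$.

By (13), $\sum_{t\in I}c_i(t)\ge P|I|-S_i$. For $t\ge1$, let $t_0<t$ be the last instant at which $u^i=q^i$. It exists because $q^i(0)=0$. Strictly between $t_0$ and $t$ we have $|u^i|=c_i$, so (12) gives
$$|q^i(t)|\le P(t-t_0)-\big(P(t-t_0-1)-S_i\big)=Q_i.$$
Summing (12) over $I$ now gives $\sum_{t\in I}|u^i(t)|\le|I|+R_i+Q_i$. Thus (13) holds for $i+1$, with $S_{i+1}=S_i+R_i+Q_i$.

Take as local constraint
$$(q^i/2Q_i)^2+\eta_i\big(\|s^i\|^2+|u^i|^2\big)\le1.$$
The policy satisfies it when $\eta_i>0$ is small enough. Hence $\rho_{\rm co}\ge1$.

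*Local policies.* Suppose that a local policy tolerates $\rho$. Let $\bar u^i(t)$ be the supremum of $|u^i(t)|$ over the disturbances of subsystem $i$. These disturbances can be chosen separately for each $i$, so $\sum_i\bar u^i(t)\le\Omega$.

Scale the input in Lemma 5.1(iii) by $\rho$. By delaying it, we can place its burst on any sufficiently late interval $I$ of length $\ell_i$. Since $|q^i|\le2Q_i$,
$$\sum_{t\in I}\bar u^i(t)\ge\rho(P-\delta)\ell_i-4Q_i\ge\big(\rho(P-\delta)-\delta\big)\ell_i.$$
Take long-run averages and sum over $i$. This gives
$$\rho_{\rm loc}\le\frac{\Omega/M+\delta}{P-\delta}.$$
Also $\rho_{\rm loc}>0$ by stabilisability. As $\delta\to0$, the resulting lower bound on the ratio tends to $PM/\Omega$. ∎

Combining Corollary 4.2 and Theorem 5.2, and taking the supremum over networks with $0<\rho_{\rm loc}<\infty$, we obtain

$$\frac12\min\{2n-1,M\}\ \le\ \sup\frac{\rho_{\rm co}}{\rho_{\rm loc}}\ \le\ \min\{M,\ 10^{17}n\sqrt d\}.$$

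When $M/n\to0$, the same two results show that the supremum is $(1-o(1))M$.

## 6. Conclusions

For ellipsoidal local sets and a fixed number of resource constraints, the worst-case gain in disturbance tolerance from coordination has order $\min\{n,M\}$. No triggering rule, horizon or distributed solver can exceed this order, however large the network. The example attaining it uses widely separated time constants, and particular networks may gain much less. We have not determined the best absolute constant, whether the factor $\sqrt d$ is necessary, or the exact order for polytopic local sets.

## Appendix A. Proof of Lemma 2.2

Let $V(\mu)$ be the infimum of $\gamma^2\|\xi\|_2^2-\|g\|_2^2$ over profiles with $\mu_0=\mu$. Such profiles exist by (A2), even with $\mu_1=0$. As a partial infimum of a nonnegative quadratic form, $V(\mu)=\|\mu\|_Z^2$ for some $Z\succeq0$.

For a stabilising gain $K_0$, every profile satisfies
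$$\mu_0=\sum_k\big((A+BK_0)^T\big)^k(C+DK_0)^T\xi_k.$$
Thus $\|\mu_0\|$ is bounded by a constant times $\|\xi\|_2$. Since $\gamma>\gamma_*$, it follows that $Z\succ0$.

Prefixing one step to a profile shows that

$$\|\mu\|_Z^2+\|E^T\mu\|^2\le\|\mu'\|_Z^2+\gamma^2\|\xi\|^2 \tag{14}$$

whenever $\mu=A^T\mu'+C^T\xi$ and $B^T\mu'+D^T\xi=0$.

Let $\Pi$ be the projection onto $\ker[B^T\ D^T]$ that is orthogonal for the quadratic form on the right of (14). The map $[A^T\ C^T](\Pi-I)$ vanishes on this kernel, so it equals $K^T[B^T\ D^T]$ for some $K$. Put $F=A+BK$ and $H=C+DK$. Then $[F^T\ H^T]=[A^T\ C^T]\Pi$. Because $\Pi$ is a contraction, (14) holds for *all* $\mu',\xi$ with $\mu=F^T\mu'+H^T\xi$.

For finitely supported $(\xi_k)_{k\in\mathbb Z}$, put $\mu_k=\sum_{j\ge0}(HF^j)^T\xi_{k+j}$. Summing (14) gives
$$\|\mu_0\|_Z\le\gamma\|\xi\|_2,\qquad\sum_k\|E^T\mu_k\|^2\le\gamma^2\|\xi\|_2^2.$$
The first inequality implies $\sum_j\|HF^j\|^2<\infty$. By (A2), $H$ is injective, so $F$ is Schur stable. The second bounds the adjoint of the closed-loop map by $\gamma$. ∎

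## Appendix B. Proof of Lemma 3.1

Function norms refer to normalised measure on the unit circle. Let $P_+$ retain the Fourier coefficients of nonnegative index, and let $P_-=I-P_+$.

We use Bonsall's (1984) theorem in the form of Treil (2012, Theorem 1.1). For a bounded vector-valued function $\varphi$, the operator $\phi\mapsto P_-(\varphi\phi)$ on the scalar Hardy space $H^2$ has norm at most $2\sqrt e\,\sup_k\|P_-(\varphi k)\|_2$. The supremum is over the unit-norm kernels
$$k(\zeta)=\frac{\sqrt{1-\alpha^2}}{1-\alpha\nu\zeta},\qquad0\le\alpha<1,\quad|\nu|=1.$$

*Choice of scale.* Take a profile with $\eta:=\|g/\gamma\|_2^2-\|\xi\|_2^2>0$. By the Fejér–Riesz theorem there is a polynomial $o$, with no zeros in the closed unit disc, such that
$$|o|^2=\|\hat\xi\|^2+\|\hat g/\gamma\|^2+\eta$$
on the circle. The functions $a^0=\hat\xi/\bar o$ and $b^0=\hat g/(\gamma\bar o)$ have pointwise norm at most one. Moreover,
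$$\|P_+(b^0\bar o)\|_2=\|g/\gamma\|_2=\|o\|_2/\sqrt2.$$
For $\varphi=\bar\zeta\,\overline{b^0}$ we have $\|P_-(\varphi\phi)\|_2=\|P_+(b^0\bar\phi)\|_2$. Since $1/(2\sqrt{2e})>1/5$, the cited theorem supplies a kernel $k$ with $\|P_+(b^0\bar k)\|_2\ge1/5$.

*Smoothing.* Put
$$L=\Big\lceil\frac1{200(1-\alpha)}\Big\rceil,\qquad\phi=\frac1L\sum_{l=0}^{L-1}(\nu\zeta)^lk.$$
Direct calculation gives $\|(\nu\zeta)^lk-k\|_2^2=2(1-\alpha^l)$, which is at most $1/100$ for $l<L$. Hence $\|\phi-k\|_2\le1/10$, and

$$\|P_+(b^0\bar\phi)\|_2\ge\frac1{10},\quad\|\phi\|_2\le1,\quad\|\phi\|_\infty^2\le400L,\quad\|(1-\nu\zeta)\phi\|_2\le\frac{\sqrt2}L. \tag{15}$$

Let $\tilde a$ and $\tilde b$ be the Fourier coefficient sequences of $a^0\bar\phi$ and $b^0\bar\phi$. They decay exponentially, because these functions are rational with no poles on the circle. After multiplying $\phi$ by $\sqrt{-1}$ if necessary, the real parts carry at least half of $\sum_{j\ge0}\|\tilde b_j\|^2$. Set $a=\operatorname{Re}\tilde a$ and $b=\operatorname{Re}\tilde b$. Taking real parts of coefficients does not increase the supremum norm, so (15) gives (ii).

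*Property (i).* Expand $\overline{\phi/o}=\sum_{j\ge0}\omega_j\zeta^{-j}$, with summable coefficients. Extending $\xi$ and $g$ by zero,
$$\tilde a_t=\sum_{j\ge0}\omega_j\xi_{t+j},\qquad\tilde b_t=\gamma^{-1}\sum_{j\ge0}\omega_jg_{t+j}.$$
Applying (5) at the times $s-j$ gives
$$f_s=\gamma^{-1}\sum_{j\ge0}(\operatorname{Re}\omega_j)\,\mu_0^T\big(Ax(s-j-1)+Bu(s-j-1)\big).$$

*Property (iii).* Define linear maps $V_t$ by $(V_tc)_s=\bar\nu^{\,t}\tilde a_{t-s}^Tc$. By (15), $\|V_0\|_F\le1$ and $\|V_t-V_{t-1}\|_F\le\sqrt2/L$. With $c_l=\sum_{t=l}^{L-1}\nu^tz_t$, summation by parts gives
$$\Big(\sum_{t=0}^{L-1}\tilde a_{t-s}^Tz_t\Big)_s=V_0c_0+\sum_{l=1}^{L-1}\sqrt L(V_l-V_{l-1})\frac{c_l}{\sqrt L}=:\tilde T\tilde v.$$
Here $\tilde v=(c_0,c_1/\sqrt L,\dots,c_{L-1}/\sqrt L)$. Thus $\|\tilde T\|_F^2\le3$ and $\|\tilde v\|\le\sqrt2\sum_t\|z_t\|$. Taking
$$T=[\operatorname{Re}\tilde T,\ -\operatorname{Im}\tilde T]/\sqrt3,\qquad v=\sqrt3(\operatorname{Re}\tilde v,\operatorname{Im}\tilde v)$$
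proves (iii). ∎

## Appendix C. Proof of Lemma 3.2

The proof applies the change-of-measure method (see Catoni, 2007) to an offset process of the kind used by Liang, Rakhlin and Sridharan (2015).

For deterministic $v'=(v_j')$, put
$$\pi(v')=\sum_jT_jv_j'-f,\qquad\Phi(v')=\theta\epsilon^T\pi(v')-\frac{\theta^2}2\|\pi(v')\|^2.$$
The entry $\pi_s(v')$ depends only on earlier signs. Successive conditioning and $\cosh x\le e^{x^2/2}$ give $\mathbb Ee^{\Phi(v')}\le1$.

Independently for each $j$, draw an integer $m_j\ge1$ with probability $(1-\tau)\tau^{m_j-1}$, and then draw $v_j'\sim\mathcal N(0,\tau m_j\theta^{-2}I)$. Let $S(\epsilon)$ be the average of $e^{\Phi(v')}$ under this law. Then $\mathbb ES\le1$, so $\mathbb E\ln S\le0$.

Fix $\epsilon$ and put $t_j=\theta\|v_j\|$. In $S$, retain only the term with $m_j=1+\lfloor t_j/\tau\rfloor$ for all $j$. Change measure to the Gaussians with the same covariances and means $v_j$. Their relative entropy is $\sum_jt_j^2/(2\tau m_j)$. Under them, the mean of $\Phi$ is
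$$\Phi(v)-\frac12\sum_j\tau m_j\|T_j\|_F^2.$$
Jensen's inequality therefore gives
$$\ln S\ge\Phi(v)-\sum_j\Big[\ln\frac1{1-\tau}+(m_j-1)\ln\frac1\tau+\frac{t_j^2}{2\tau m_j}+\frac{\tau m_j}2\Big].$$
Since $t_j\le\tau m_j\le t_j+\tau$ and $\ln(1/\tau)\le1/\tau-1$, each bracket is at most
$$3\tau+t_j\Big(1+\frac1\tau\ln\frac1\tau\Big)\le3\tau+\frac{t_j}{\tau^2}.$$
Taking expectations and dividing by $\theta$ proves (7). ∎

## Appendix D. Proof of Lemma 5.1

Connect $k$ sections in series. A section with input $v$ and output $v'$ has the form
$$s^+=\alpha s+(1-\alpha)v,\qquad v'=(1+\alpha)s-\alpha v,\qquad0<\alpha<1.$$
It satisfies the energy identity
$$(v')^2+\frac{1+\alpha}{1-\alpha}(s^+)^2=v^2+\frac{1+\alpha}{1-\alpha}s^2.$$
Thus the chain has $\ell_2$ gain at most one. Its feedthrough has modulus at most one, so Lemma 2.3 gives (i).

By stability, the total stored energy is bounded by some $R$ when $|w|\le1$. Hence $\sum_{t\in I}r(t)^2\le|I|+R$. The inequality $|r|\le(1+r^2)/2$ gives (ii).

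For (iii), put $\delta'=\delta/(2k+1)$. We choose the poles, and times $0=t_0<\dots<t_k$, so that the step response $S$ satisfies
$$|S(t)-(-1)^{k-j}|<\delta'\qquad(t_j\le t<t_j+\ell,\quad 0\le j\le k).$$
For $k=0$ we have $S=1$. When a section is appended, its output at any fixed time tends to $-S(t)$ as $\alpha\uparrow1$. Choose $\alpha$ close enough to one that the finitely many strict inequalities persist with reversed signs. The new step response tends to one, so a sufficiently late new time completes the induction.

Finally, put $\Delta_k=1$ and $\Delta_j=2(-1)^{k-j}$ for $j<k$, and define
$$w(t)=\sum_{j=0}^k\Delta_j\,\mathbf 1\{t\ge t_k-t_j\}.$$
This input takes only the values $\pm1$ for $t\ge0$. For $0\le t<\ell$,
$$r(t_k+t)=\sum_j\Delta_jS(t_j+t)\ge(2k+1)(1-\delta')=2k+1-\delta.\qquad∎$$
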